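# The cost of tracking the empirical distribution function in multivariate density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate that Battey and Liu obtain for their smooth projection estimator depends on two errors of a pilot density estimator. One is its mean integrated squared error $r_n$. The other is the expected uniform distance $s_n$ between its distribution function and the empirical one. We determine how small the two can be together. Let the density $f_0$ be continuous and positive on $[0,1]^d$, allow signed estimators, and let $n^{-1}(\log n)^{d-1/2}\ll s_n\ll n^{-1/2}$. For $d\ge3$, the least possible $r_n$, even when $f_0$ is known, is asymptotic to
$$\kappa_d\,\|f_0\|_2^2\,\frac{\log^{2d-1}\{1/(ns_n^2)\}}{(ns_n)^2},$$
with $\kappa_d$ explicit. For $d=2$ we obtain the same order without the constant. Projecting a sufficiently accurate preliminary estimator onto a Kolmogorov band attains the bound in probability. It follows, for $d\ge2$, that an $\mathbb L_2$-consistent signed estimator can track the empirical distribution function to within $O_p(s_n)$ if and only if $ns_n/(\log n)^{d-1/2}\to\infty$.

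## 1 Introduction

A density estimator may be judged by its distance from the true density, or by how faithfully its integrals reproduce the sample. These requirements conflict, because the empirical distribution has no density. Battey and Liu (2013) meet the conflict in their analysis of the smooth projection estimator (SPE), which fits a mixture to a nonparametric pilot. They bound the error of the fitting criterion by $\max\{n^{-1/2},r_n,s_n\}$, where $r_n$ is the pilot's mean integrated squared error and $s_n$ is its expected Kolmogorov distance from the sample. They balance the two by undersmoothing a kernel estimator. This leaves open which pairs $(r_n,s_n)$ are achievable at all.

We find the boundary of the achievable region for continuous positive densities on the unit cube, up to constants when $d=2$ and with the exact constant when $d\ge3$. The result covers every tolerance $s_n=o(n^{-1/2})$ that is compatible with consistency. The lower bound holds at each fixed density and for every estimator. The matching upper bound allows estimators to take negative values. Table 1 lists three consequences.

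**Table 1.** Attainable distances from the empirical distribution function, for $d\ge2$ and under Condition 1 below.

| Requirement on the estimator | Smallest order of the distance |
|---|---|
| Consistency in $\mathbb L_2$ | any order strictly above $n^{-1}(\log n)^{d-1/2}$ |
| Minimax rate over a Hölder class of order $\ell$ | $n^{-(\ell+d)/(2\ell+d)}(\log n)^{d-1/2}$ |
| $r_n\le s_n$, with $f_0$ known | $n^{-2/3}(\log n)^{(2d-1)/3}$ |

## 2 The trade-off between the two errors

### 2.1 Notation

Let $Y_1,\dots,Y_n$ be independent with law $P$, density $f_0$ and distribution function $F_0$ on $Q=[0,1]^d$. Write $P_n$ and $F_n$ for the empirical measure and distribution function, and $\mathbb G_n=\sqrt n(P_n-P)$. Norms and inner products refer to Lebesgue measure. Put
$$\mathcal Ig(x)=\int_{[0,x]}g,\qquad \mathcal I^*g(z)=\int_{[z,1]}g,\qquad \Pi(x)=\prod_{i=1}^d|x_i|.$$
For non-negative vectors, $|a|=\sum_ia_i$, and inequalities and minima are taken coordinatewise.

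An *estimator* is a measurable function $\widehat f$ of the sample with values in $\mathbb L_2(Q)$. It need not be non-negative or integrate to one. Its two errors are
$$r(\widehat f)=\mathbb E\|\widehat f-f_0\|_2^2,\qquad s(\widehat f)=\mathbb E\|\mathcal I\widehat f-F_n\|_\infty .$$
We study the best trade-off and its pathwise counterpart,
$$\mathcal R_n(s)=\inf\{r(\widehat f):s(\widehat f)\le s\},\qquad \mathcal E_n(s)=\inf\{\|g-f_0\|_2^2:\|\mathcal Ig-F_n\|_\infty\le s\}.$$
The estimators in the first infimum may depend on $f_0$. The relevant scale is
$$\Lambda_n(s)=(ns)^{-2}\log^{2d-1}\{1/(ns^2)\}.$$

Let $U$ be uniform on the simplex $\Sigma=\{u\in[0,1]^d:|u|=1\}$. Let $H$ be the distribution function of $d\max_iU_i-1$, and let $\bar H$ be its least concave majorant on $[0,d-1]$. Define
$$A_d=\int_0^{d-1}\bar H'(h)^{2/3}\,\mathrm dh,\qquad \kappa_d=\frac{A_d^3}{8\pi^{2d-2}\{(d-1)!\}^2}.$$

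**Example.** For $d=3$, $H(h)=h^2$ on $[0,1/2]$ and $H(h)=1-(2-h)^2/3$ on $[1/2,2]$. The majorant is $2h/3$ on $[0,1]$ and equals $H$ thereafter. Hence $A_3=\frac85(\frac23)^{2/3}$ and $\kappa_3=64/(1125\pi^4)$.

### 2.2 Motivation for the constant

This subsection is informal and is not used in the proofs. Integration divides the component at frequency $\omega$ by $\Pi(\omega)$. Retaining the sampling noise at frequencies with $\Pi(\omega)\le T$ costs about $T\log^{d-1}T/n$ in squared error. It leaves a uniform residual of about $\{\log^dT/(nT)\}^{1/2}$. Eliminating $T$ gives $\Lambda_n$.

The constant reflects a nonlinear improvement: almost $T$ peaks of the residual can be removed at negligible cost. Frequencies with $\max_i|\omega_i|\le T^{(1+h)/d}$ resolve $T^{1+h}$ cells, so after this removal they face a maximum over effectively $T^h$ variables. They make up a fraction $H(h)$ of the relevant spectrum. Optimising the cut-off as a function of $h$ produces $A_d$.

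### 2.3 Construction of the estimators

Let $\widetilde f$ be any preliminary estimator. The *band projection* $\widehat f^{B}$ is the $\mathbb L_2$ projection of $\widetilde f$ onto the closed convex set $\{g:\|\mathcal Ig-F_n\|_\infty\le s_n\}$. If that set is empty, put $\widehat f^B=\widetilde f$. For bounds in expectation we use the penalised form
$$\widehat f_\lambda=\operatorname*{argmin}_{g\in\mathbb L_2(Q)}\bigl\{\|g-\widetilde f\|_2^2+\lambda\|\mathcal Ig-F_n\|_\infty\bigr\}.\tag{2.1}$$
Correcting a good estimator so that it reproduces empirical functionals follows the programme of Bickel and Ritov (2003).

### 2.4 Statistical properties

**Condition 1** [on the density]. The dimension $d\ge2$ is fixed, and $f_0$ is continuous and strictly positive on $Q$.

**Condition 2** [on the tolerance]. $\sqrt n\,s_n\to0$ and $ns_n/(\log n)^{d-1/2}\to\infty$.

Under Condition 2, $\Lambda_n(s_n)\to0$ and $n\Lambda_n(s_n)\to\infty$.

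**Theorem 2.1.** *Assume Conditions 1 and 2. If $d\ge3$, then*
$$\frac{\mathcal R_n(s_n)}{\Lambda_n(s_n)}\longrightarrow\kappa_d\|f_0\|_2^2,\qquad \frac{\mathcal E_n(s_n)}{\Lambda_n(s_n)}\longrightarrow_p\kappa_d\|f_0\|_2^2 .$$
*If $d=2$, both ratios lie between two positive constants, the first for all large $n$ and the second with probability tending to one.*

**Remark.** The order of the lower bound is local. Suppose $f_0$ is a density on $\mathbb R^d$ that is continuous and positive on some cube, and Condition 2 holds. If $s(\widehat f)\le s_n$, then with probability at least $1/2$ the estimator matches $P_n$ on all boxes to within $2^{d+1}s_n$. Condition on the number of observations in the cube and apply the bound on $\mathcal E_n$ to those observations. The random normalisation alters the $\mathbb L_2$ error by only $O_p(n^{-1/2})$. Thus $r(\widehat f)\gtrsim\Lambda_n(s_n)$ in this setting too.

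**Corollary 2.2.** *Assume Condition 1.*

*(i) Let $s_n$ be any positive sequence. An estimator with $\|\widehat f-f_0\|_2\to_p0$ and $\|\mathcal I\widehat f-F_n\|_\infty=O_p(s_n)$ exists if and only if $ns_n/(\log n)^{d-1/2}\to\infty$. It can then be chosen without knowledge of $f_0$.*

*(ii) If $d\ge3$, then, over estimators that may depend on $f_0$,*
$$\inf_{\widehat f}\max\{r(\widehat f),s(\widehat f)\}\sim(\kappa_d\|f_0\|_2^2)^{1/3}\,n^{-2/3}\bigl(\tfrac13\log n\bigr)^{(2d-1)/3}.$$
*The same order holds for $d=2$.*

The next theorem shows that ignorance of $f_0$ adds only the usual cost of estimating it.

**Theorem 2.3.** *Assume Conditions 1 and 2.*

*(i) If $\|\widetilde f-f_0\|_2^2=o_p\{\Lambda_n(s_n)\}$, then $\|\widehat f^B-f_0\|_2^2/\mathcal E_n(s_n)\to_p1$.*

*(ii) Let $\mathcal F$ be a non-empty class of continuous densities on $Q$, uniformly bounded above and away from zero. Let $\mathfrak r_n=\inf_{\widehat f}\sup_{\mathcal F}r(\widehat f)$. Then*
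$$\inf\Bigl\{\sup_{\mathcal F}r(\widehat f):\ \sup_{\mathcal F}s(\widehat f)\le s_n\Bigr\}\asymp\mathfrak r_n+\Lambda_n(s_n).$$
*If also $ns_n/(\log n)^d\to\infty$, this order is attained by estimators that are probability densities.*

For a Hölder ball of order $\ell$ and sufficiently large radius, restricted to densities bounded below by $1/2$, the classical rate is $\mathfrak r_n\asymp n^{-2\ell/(2\ell+d)}$. By part (ii), the smallest order of $\sup_{\mathcal F}s(\widehat f)$ among rate-optimal estimators is
$$n^{-(\ell+d)/(2\ell+d)}(\log n)^{d-1/2},\tag{2.2}$$
and it is attained by a probability density.

## 3 Discussion

### 3.1 Implications for the choice of pilot

The rate (2.2) is $o(n^{-1/2})$ for every $\ell$ and $d$. Over these Hölder classes, control of $s_n$ therefore requires no undersmoothing, and both pilot errors can be $O(n^{-1/2})$ exactly when $d\le2\ell$. The kernel analysis of Battey and Liu reaches this order, up to an iterated logarithm, for $d\le\ell+1$. In the other direction, Corollary 2.2(ii) is a limit that no smoothness, shape or graphical assumption can remove. Their pilot condition also contains a Donsker requirement, which we do not study.

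### 3.2 Comparison with earlier work

That rate optimality is compatible with efficient estimation of the distribution function is the plug-in property of Bickel and Ritov (2003). Giné and Nickl (2009) quantify it for univariate kernel estimators. Hjort and Walker (2001) and Mildenberger (2011) examine the interaction between bandwidths and Kolmogorov bands. Theorem 2.1 concerns the best possible approximation over all estimators.

The Gaussian counterpart of $\mathcal E_n$ is the least energy of a function in a tube around a Brownian sheet. Lifshits and Setterqvist (2015) studied it for $d=1$. For $d\ge2$ its order can be deduced from the small ball estimates of Talagrand (1994), Dunker et al. (1999) and Bilyk, Neumayer and Ullrich (2026), and we take that route when $d=2$. Those estimates do not determine a constant.

Our lower bound uses an exponential test function. Bilyk, Neumayer and Ullrich use the second moment of an exponential average. Wengiel (2026), in proving that Tusnády's problem has order $(\log n)^{d-1/2}$, uses a difference of two positive products whose primitive becomes nearly linear once low frequencies are removed. Lemma B.6 has the same architecture. Both papers take a sufficiently small constant in the tilt, whereas the sharp constant requires a frequency-dependent tilt arbitrarily close to criticality. We reach it by truncating as in the theory of multiplicative chaos (Berestycki, 2017). Concave majorants arise similarly in random energy models (Bovier and Kurkova, 2004).

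### 3.3 Limitations

We do not identify the constant for $d=2$. For non-negative estimators all the lower bounds apply, but we match them only in order, and only when $ns_n/(\log n)^d\to\infty$.

## Appendix A Further propositions

Let $W$ be white noise on $\mathbb R^d$. Put $\mathbb Zg=\int_Qg\sqrt{f_0}\,\mathrm dW$, let $Z(x)=\mathbb Z1_{[0,x]}$ be taken continuous, and define
$$e(\varepsilon)=\min\{\|g\|_2:\|Z-\mathcal Ig\|_\infty\le\varepsilon\}.$$

Two properties hold for any bounded positive intensity $f_0$. First, $e(\varepsilon)$ is finite and $\|f_0\|_\infty^{1/2}$-Lipschitz under $\mathbb L_2$ shifts of $W$, so
$$\operatorname{Var}e(\varepsilon)\le\|f_0\|_\infty.\tag{A.1}$$
Second, $e(\varepsilon)$ is convex in $Z$. Increasing the intensity adds an independent centred field, so it cannot decrease $\mathbb Ee(\varepsilon)$, by Jensen's inequality.

**Proposition A.1.** *Assume Condition 1. If $d\ge3$, then $\mathbb Ee(\varepsilon)^2\sim\kappa_d\|f_0\|_2^2\,\varepsilon^{-2}\log^{2d-1}(\varepsilon^{-2})$ as $\varepsilon\to0$. If $d=2$, the two sides have the same order.*

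To transfer this to the sample we do not need a strong approximation in uniform norm. Part of the coupling error can be paid for in $\mathbb L_2$.

**Proposition A.2.** *Under Conditions 1 and 2, the sample and $W$ can be coupled so that*
$$\sqrt n(F_n-F_0)=Z+\mathcal Ig_n+\Xi_n,\qquad \mathbb E\|g_n\|_2^2=o\{n\Lambda_n(s_n)\},\qquad \mathbb E\|\Xi_n\|_\infty=o(\sqrt n\,s_n).$$

## Appendix B Proofs

### B.1 Definitions and preliminary lemmata

The letters $c$ and $C$ denote positive constants that may change between occurrences. We use the Gaussian inequalities of Anderson, Dudley and Šidák, and Gaussian isoperimetry, in their standard forms. Two further results are quoted.

**Lemma B.1** (Bonis, 2020, Theorem 1, for bounded vectors). *Let $V_1,\dots,V_n\in\mathbb R^D$ be i.i.d. and centred, with identity covariance and Euclidean norm at most $b$. Then $n^{-1/2}\sum_iV_i$ can be coupled with a standard normal vector so that the expected squared distance is at most $Cb^2D/n$, with $C$ absolute.*

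**Lemma B.2** (van der Vaart and Wellner, 1996, Lemma 3.4.2). *Suppose $Pg^2<\sigma^2$ and $\|g\|_\infty\le b$ on a class $\mathcal G$. Put $\mathcal J=\int_0^\sigma\{1+\log N_{[\,]}(t,\mathcal G,\mathbb L_2(P))\}^{1/2}\mathrm dt$. Then $\mathbb E\sup_{\mathcal G}|\mathbb G_ng|\lesssim\mathcal J+b\mathcal J^2/(\sigma^2\sqrt n)$.*

Fix a smooth even function $\varphi$, non-increasing on $[0,\infty)$, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Put $\phi_0=\varphi$ and $\phi_l(t)=\varphi(2^{-l}t)-\varphi(2^{1-l}t)$ for $l\ge1$. For $j\in\mathbb N_0^d$ put $\phi_j(\omega)=\prod_i\phi_{j_i}(\omega_i)$.

Let $J_m$ act on Fourier series on $Q$ by the multiplier $\sum_{|j|\le m}\phi_j(k)$, $k\in\mathbb Z^d$. Then $0\le J_m\le\mathrm{Id}$, and $J_m$ has rank $D_m\lesssim2^mm^{d-1}$. Write $J_m(x)$ for its periodic kernel. For a box $R\subset Q$, put $\rho_R=(\mathrm{Id}-J_m)1_R$. Finally, let
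$$\Omega(y)=\{1+\log_+(1/y)\}^{d-1}/(1+y).$$

**Lemma B.3.** *For $d,m\ge1$ the following hold.*

*(i) $\sum_{|j|=l}\prod_i(1+2^{j_i}|x_i|)^{-2}\lesssim\Omega\{2^l\Pi(x)\}$.*

*(ii) $\int_Q|J_m(x)|\,\mathrm dx\lesssim m^d$, and $|J_m(x)|\lesssim2^m[1+\log_+\{2^{-m}/\Pi(x)\}]^{d-1}$ on $[-\frac12,\frac12]^d$.*

*(iii) $\|\rho_R\|_\infty\lesssim1$ and $\|\rho_R\|_1+\|\rho_R\|_2^2\lesssim2^{-m}m^{d-1}$, uniformly in $R$.*

*(iv) With constants depending only on $d$ and $\|f_0\|_\infty$,*
$$\mathbb E\sup_x|\mathbb Z\rho_{[0,x]}|\lesssim(2^{-m}m^d)^{1/2},\qquad \mathbb E\sup_x|\mathbb G_n\rho_{[0,x]}|\lesssim(2^{-m}m^d)^{1/2}+mn^{-1/2}.$$

*Proof.* (i) Put $y=2^l\Pi(x)$ and $v_i=j_i+\log_2|x_i|$, so that $\sum_iv_i=\log_2y$. The summand is at most $4^{-\sum_iv_i^+}$, and $\sum_iv_i^+\ge\log_2^+y$. If $\sum_iv_i^+\le q$, then each $v_i$ lies in $[\log_2y-q,q]$. This leaves $O[\{1+q+\log_+(1/y)\}^{d-1}]$ choices of $j$. Summing over integers $q\ge\log_2^+y$ gives the claim.

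(ii) By Poisson summation, the kernel of block $j$ is $O\{2^{|j|}\prod_i(1+2^{j_i}|x_i|)^{-2}\}$ on $[-\frac12,\frac12]^d$. Sum over $|j|\le m$, using (i) for the pointwise bound.

(iii) In one dimension, block $l\ge1$ of $1_{[a,b]}$ is $\psi_l(\cdot-a)-\psi_l(\cdot-b)$. Here $\psi_l$ is the periodisation of $\psi(2^l\cdot)$ for a fixed odd Schwartz function $\psi$. Since $|\psi(t)|\lesssim\min(|t|,t^{-2})$, the sum $\sum_l|\psi_l|$ is bounded. Taking products over coordinates bounds $J_m1_R$, and hence $\rho_R$. Block $j$ of $1_R$ has $\mathbb L_1$ norm and squared $\mathbb L_2$ norm $O(2^{-|j|})$. The spectra of the blocks have bounded overlap, so summing over $|j|>m$ gives the remaining claims.

(iv) The map $x\mapsto J_m1_{[0,x]}$ is $O(D_m)$-Lipschitz in uniform norm. The class $\{\rho_{[0,x]}\}$ therefore has bracketing numbers at most $(CD_m/t)^{2d}$. With $\sigma^2\asymp2^{-m}m^{d-1}$, the entropy integral is $O(\sigma\sqrt m)$. Apply Dudley's bound and Lemma B.2. $\square$

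In particular, for any bounded intensity and any dimension, the function $g$ defined by $\langle g,\cdot\rangle=\mathbb Z(J_m\,\cdot)$ satisfies
$$\mathbb E\|g\|_2^2\lesssim2^mm^{d-1},\qquad\mathbb E\|Z-\mathcal Ig\|_\infty\lesssim(2^{-m}m^d)^{1/2}.\tag{B.1}$$

For the rest of this subsection, $d\ge3$.

**Lemma B.4.** *There is $h_*\in(0,d-1)$ such that $\bar H$ is linear on $[0,h_*]$ and equals $H$ on $[h_*,d-1]$. The function $p(u)=\bar H'(d\max_iu_i-1)^{-1/3}$ is continuous and positive on the interior of $\Sigma$. It satisfies $\mathbb Ep(U)=A_d$ and*
$$\mathbb E[p(U)^31\{U\le a\}]\le(|a|-1)_+\qquad\text{for all }a\in[0,\infty)^d.$$

*Proof.* The density $H'(h)$ is proportional to the volume of the section of the convex set $\{u\in\Sigma:u_1=\max_iu_i\}$ at $u_1=(1+h)/d$. It is continuous and vanishes at both endpoints. By the Brunn–Minkowski inequality it is log-concave. Thus $H$ is first convex and then concave, which gives $h_*$ and the continuity of $p$. Integrating $\bar H'^{-1/3}H'$ separately over $[0,h_*]$ and $[h_*,d-1]$ gives $\mathbb Ep(U)=A_d$.

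Write $M_0(a)$ for the expectation to be bounded. It vanishes if $|a|\le1$, so we may assume $a\in[0,1]^d$ and $|a|>1$. Put $t_*=(1+h_*)/d$. On the event $U_i=\max_jU_j$, the variable $U_i$ has sub-density $t\mapsto H'(td-1)$. For $t\ge t_*$ this is exactly $p^{-3}$. Consequently
$$M_0(a)-M_0(a\wedge t)\le\sum_i(a_i-t)_+=|a|-|a\wedge t|,\qquad t\ge t_*.$$

Take the least $t\ge t_*$ with $|a\wedge t|\ge1$, and put $b=a\wedge t$. It remains to show that $M_0(b)\le|b|-1$. If $t>t_*$, both sides vanish. If $t=t_*$, then $M_0(b)=\Pr(U\le b)/\bar H'(0)$. The function $b\mapsto\Pr(U\le b)$ is symmetric, and log-concave by Prékopa's theorem. Replacing the coordinates of $b$ by their mean therefore gives
$$\Pr(U\le b)\le H(|b|-1)\le\bar H'(0)(|b|-1).\qquad\square$$

For a parameter $T\to\infty$, put
$$L=\log T,\qquad B=\frac{L^{d-1}}{4\pi^{d-1}(d-1)!},\qquad\varepsilon_T=A_d\Bigl(\frac{2BL}T\Bigr)^{1/2}.$$
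Then $L\sim\log(\varepsilon_T^{-2})$ and
$$A_dBT\sim\kappa_d\,\varepsilon_T^{-2}\log^{2d-1}(\varepsilon_T^{-2}).\tag{B.2}$$

For frequencies with all $|\omega_i|>1$, use the coordinates $y=\Pi(\omega)/T$ and $u_i=\log|\omega_i|/\log\Pi(\omega)$. In each orthant, Lebesgue measure becomes $T\log^{d-1}(Ty)\,\mathrm dy/(d-1)!$ times the law of $U$. Hence, for bounded $\psi$ with compact support in $(0,\infty)\times\Sigma$,
$$(2\pi)^{-d}\int\psi(y,u)\,\mathrm d\omega=\frac4\pi BT\Bigl\{\mathbb E\int_0^\infty\psi(y,U)\,\mathrm dy+o(1)\Bigr\}.\tag{B.3}$$
The filter $\theta_p(y)=p^2/(p^2+y^2)$ has the following integrals over $(0,\infty)$:
$$\int\theta_p=\frac{\pi p}2,\quad\int\theta_p^2=\frac{\pi p}4,\quad\int y^2\theta_p^2=\frac{\pi p^3}4,\quad\int\frac{(1-\theta_p)^2}{y^2}=\frac\pi{4p}.\tag{B.4}$$

The next lemma supplies the upper bound. Let $Z^\circ$ be the Brownian pillow, the centred Gaussian field with covariance $\prod_i(x_i\wedge x_i'-x_ix_i')$.

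**Lemma B.5.** *Fix $\kappa>\kappa_d$. With probability tending to one as $\varepsilon\to0$, there is a $g$ such that $\mathcal Ig$ vanishes on the boundary of $Q$,*
$$\|Z^\circ-\mathcal Ig\|_\infty\le\varepsilon,\qquad\|g\|_2^2\le\kappa\,\varepsilon^{-2}\log^{2d-1}(\varepsilon^{-2}).$$

*Proof.* Write $Z^\circ=\sum_{k\in\mathbb N^d}\xi_k\sigma_k$, where the $\xi_k$ are independent standard normal variables and
$$\sigma_k(x)=\Pi(\pi k)^{-1}\prod_i\sqrt2\sin(\pi k_ix_i).$$
The $\sigma_k$ vanish on the boundary and are images under $\mathcal I$ of an orthonormal cosine system.

*Step 1: a linear filter.* Take a partition $0=h_0<h_1=h_*<h_2<\dots<h_{\bar l}=d-1$. Put
$$q_l=H(h_l)-H(h_{l-1}),\qquad p_l=\{(h_l-h_{l-1})/q_l\}^{1/3},\qquad A=\sum_lq_lp_l.$$
The $p_l$ are non-decreasing by concavity of $\bar H$. Also $A\to A_d$ as the partition of $[h_*,d-1]$ is refined.

Fix $\eta>0$. Let $S_l$ be the set of $k$ with $T^{(1+h_{l-1})/d}<\max_ik_i\le T^{(1+h_l)/d}$. We omit the lower limit for $l=1$ and raise the upper limit to $T^{1+\eta}$ for $l=\bar l$. The part of $Z^\circ$ outside these shells has variance $O(T^{-1-\eta})$, and its increments are dominated by those of $Z^\circ$. By Dudley's bound its uniform norm is $o_p(\varepsilon_T)$.

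For $k\in S_l$ put $y_k=\Pi(\pi k)/T$ and $\vartheta_k=\theta_{p_l}(y_k)$. Let $Z_l=\sum_{k\in S_l}(1-\vartheta_k)\xi_k\sigma_k$. We claim that
$$\sum_{k\in S_l}\vartheta_k^2\sim BTq_lp_l,\qquad\sup_x\operatorname{Var}Z_l(x)\le\{1+o(1)\}\frac{Bq_l}{Tp_l}.\tag{B.5}$$

The number of $k$ with $\Pi(k)\le t$ is $O\{t\log^{d-1}(2+t)\}$. Within a slab $k_0\le k_i\le2k_0$ it is $O\{t\log^{d-2}(2+t)\}$, uniformly in $k_0$. Thus, for weights of size $O\{(1+y_k)^{-2}\}$, any bounded number of slabs contributes $o(BT)$. Values of $y_k$ outside a large compact subset of $(0,\infty)$ contribute an arbitrarily small multiple of $BT$. After discarding these values and the indices with a small coordinate, the sums are Riemann sums for (B.3). With (B.4), this proves the first claim. It also proves the second with each factor $2\sin^2(\pi k_ix_i)$ replaced by one.

To restore those factors, fix a small $\tau>0$ and split each coordinate into blocks $[k_0,(1+\tau)k_0)$. The weights vary by a factor $1+O(\tau)$ on a product of blocks. Let $\bar x_i=\min(x_i,1-x_i)$. The block average of $2\sin^2(\pi k_ix_i)$ is at most one if $k_0\bar x_i\le1/8$. By the geometric sum formula it is at most $1+\tau$ if $k_0\bar x_i\ge\tau^{-2}$. The remaining blocks, and those meeting a shell boundary, form $O_\tau(1)$ slabs, uniformly in $x$. Letting $\tau\to0$ proves (B.5).

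*Step 2: removing peaks.* Put $X_l=\sum_{i\le l}p_i^2Z_i$. By (B.5), its variance is at most $\{1+o(1)\}h_lB/T$. It is a trigonometric polynomial of degree at most $T^{(1+h_l)/d+\eta}$ in each variable. Bernstein's derivative inequality therefore gives a grid of $O(T^{1+h_l+d\eta})$ points on which the maximum of $|X_l|$ is at least $\|X_l\|_\infty/(1+\eta)$.

Let $\mathcal C$ be the set of coefficient vectors for which, for every $l$,
$$|X_l|\le\{h_l+(d+1)\eta\}(2BL/T)^{1/2}\quad\text{on the $l$th grid}.$$
For large $T$, each constraint fails with probability at most $T^{-h_l-(d+1)\eta}$. Šidák's inequality gives $\Pr(\xi\in\mathcal C)\ge\exp(-CT^{1-\eta})$. By Gaussian isoperimetry, the nearest point $\xi'\in\mathcal C$ to $\xi$ satisfies $\|\xi-\xi'\|_{\ell_2}^2=o_p(T)$.

Define $g$ by $\mathcal Ig=\sum_k\{\vartheta_k\xi_k+(1-\vartheta_k)(\xi_k-\xi'_k)\}\sigma_k$, the sum running over the shells. By (B.5), $\|g\|_2^2\le\{1+o_p(1)\}ABT$. On the shells, the residual is $\sum_lZ_l$ evaluated at $\xi'$. With the convention $p_{\bar l+1}^{-2}=0$, summation by parts gives
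$$\sum_lZ_l=\sum_l(p_l^{-2}-p_{l+1}^{-2})X_l,\qquad\sum_l(p_l^{-2}-p_{l+1}^{-2})h_l=A.$$
The coefficients are non-negative. Hence $\|Z^\circ-\mathcal Ig\|_\infty\le(A+C\eta)(2BL/T)^{1/2}$ with probability tending to one, where $C$ depends only on $d$ and the partition.

Choose $T$ so that this bound equals $\varepsilon$. By (B.2), a sufficiently fine partition followed by a sufficiently small $\eta$ gives the result. $\square$

The last lemma supplies the matching lower bound.

**Lemma B.6.** *Assume Condition 1 and fix $\eta\in(0,1)$. Let $\chi(x)=\prod_i\chi_i(x_i)$ be smooth, with values in $[0,1]$ and support in a subcube of $Q$ of side at most $1/2$. There are random functions $\nu$ on $Q$ such that, as $T\to\infty$:*

*(a) $\mathbb E\|\nu\|_1\le\int\chi+o(1)$.*

*(b) $\mathbb E\langle Z,\nu\rangle\ge\varepsilon_T\{2(1-\eta)^2\int\chi\sqrt{f_0}-o(1)\}$.*

*(c) $\mathcal I^*\nu=g_1+g_2$, where $g_1$ vanishes off the support of $\chi$,*
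$$\mathbb E\|g_1\|_2^2\le\{1+o(1)\}\,2A_dLT^{-2}\!\int\chi,\qquad\mathbb E\|g_2\|_2^2=o(LT^{-2}).$$

*Proof. Step 1: the linear part.* Choose a smooth $\theta(y,u)$, compactly supported in $(0,\infty)\times\operatorname{int}\Sigma$, with
$$0\le\theta(y,u)\le\theta_{p(u)}(y),\qquad\mathbb E\int\theta(y,U)\,\mathrm dy\ge(1-\eta)\pi A_d/2.$$
This is possible by Lemma B.4 and (B.4). Regard $\theta$ as a function of $\omega$. On its support, $T^c\le|\omega_i|\le T^{1-c}$ for all $i$.

Let $K(x)=(2\pi)^{-d}\int\theta e^{\mathrm i\omega\cdot x}\mathrm d\omega$. By (B.3) and (B.4),
$$K(0)\ge\{1-\eta-o(1)\}\,2A_dBT,\qquad\|K\|_2^2\le\{1+o(1)\}A_dBT.$$
Define the smooth stationary fields
$$V=K*W,\qquad X=(-1)^d\beta T^{-1}\partial_1\cdots\partial_dV,\qquad\text{where }\beta^2=\frac{2(1-\eta)L}{BT}.$$
Two integrations by parts give
$$\int_{z_i}^\infty\chi_i(t)(-\mathrm i\omega_i)e^{\mathrm i\omega_it}\,\mathrm dt=\chi_i(z_i)e^{\mathrm i\omega_iz_i}+O(1/|\omega_i|).$$
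Hence $\mathcal I^*(\chi X)(z)=\int k_z\,\mathrm dW$, where
$$k_z(z')=\beta T^{-1}(2\pi)^{-d}\int\theta\,e^{\mathrm i\omega\cdot(z-z')}\{\chi(z)+O(T^{-c})\}\,\mathrm d\omega,$$
and the error term does not depend on $z'$.

By Plancherel's identity, $\chi X$ satisfies (c) with $g_1=\beta T^{-1}\chi V$. It also satisfies (b), because
$$\mathbb E\langle Z,\chi X\rangle=\int_Q\sqrt{f_0(z)}\,k_z(z)\,\mathrm dz=\beta T^{-1}K(0)\Bigl\{\int\chi\sqrt{f_0}+o(1)\Bigr\}.$$
Its $\mathbb L_1$ norm, however, has order $\sqrt L$. The remaining steps correct this without affecting (b) or (c).

*Step 2: covariances.* Put
$$M(a)=(1-\eta)\frac4\pi\,\mathbb E\Bigl[1\{U\le a\}\int y^2\theta(y,U)^2\,\mathrm dy\Bigr].$$
This function is non-decreasing and uniformly continuous. By Lemma B.4 and (B.4),
$$M(a)\le(1-\eta)(|a|-1)_+.\tag{B.6}$$

For $b\in[0,1]^d$, let $X^b$ be $X$ filtered by the multiplier $\prod_i\varphi(T^{-b_i}\omega_i)$. Put $\Gamma^b(x)=\mathbb E\{X^b(x)X(0)\}$. For $b=(1,\dots,1)$ and large $T$, this is the covariance $\Gamma$ of $X$.

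The Fourier transform of $\Gamma^b$ is $\beta^2y^2\theta^2\prod_i\varphi(T^{-b_i}\omega_i)$. After division by $\beta^2$, its derivatives in the variables $\log|\omega_i|$ are bounded uniformly in $T$ and $b$. It meets only blocks $\phi_j$ with $2^{|j|}\asymp T$. By integration by parts, each such block contributes $O\{L^{2-d}\prod_i(1+2^{j_i}|x_i|)^{-2}\}$ to $\Gamma^b(x)$. Lemma B.3(i) gives
$$|\Gamma^b(x)|\le C_0L^{2-d}\,\Omega\{T\Pi(x)\},\tag{B.7}$$
with $C_0$ independent of $b$.

Now write $|x_i|=T^{-a_i}$. Uniformly over $x\in[-1,1]^d$ with non-zero coordinates,
$$\Gamma^b(x)=2L\{M(a\wedge b)+o(1)\},\qquad\operatorname{Var}X^b(0)=2L\{M(b)+o(1)\}.\tag{B.8}$$
To see this, fix $\tau>0$. On blocks with $2^{j_i}|x_i|\le T^{-\tau}$ for all $i$, we have $e^{\mathrm i\omega\cdot x}=1+o(1)$. Blocks with $2^{j_i}|x_i|\ge T^\tau$ for some $i$ contribute $o(1)$ in total. The other blocks, and those on which a cut-off $\varphi(T^{-b_i}\omega_i)$ is not constant, number $O(\tau L^{d-1})$ and contribute $O(\tau L)$. Apply (B.3) and let $\tau\to0$.

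*Step 3: truncated exponentials.* Since $d\ge3$, we can choose $\gamma>0$ with $C_0(2\gamma)^{d-2}\le\eta/32$. Put $\delta=\eta\gamma/8$. Choose a finite set $\mathcal B\subset[0,1]^d$ such that every $a\in[0,\infty)^d$ dominates some $b\in\mathcal B$ with $M(a)-M(b)\le\delta$. Define
$$\mu^\pm(x)=e^{\pm X(x)-\Gamma(0)/2},\qquad\bar\mu^\pm(x)=\mu^\pm(x)\,1\{\pm X^b(x)\le\Gamma^b(0)+\delta L\text{ for all }b\in\mathcal B\},$$
and put $N=\frac12(\bar\mu^+-\bar\mu^-)-X$.

Under the law tilted by $\mu^\pm(x)$, the variable $\pm X^b(x)$ has mean $\Gamma^b(0)$ and variance $O(L)$. Hence $\mathbb E(\mu^\pm-\bar\mu^\pm)\lesssim T^{-c}$. For any linear functional $\zeta$ of $W$ with unit variance,
$$\mathbb E\{\zeta\mu^\pm(x)\}=\pm\mathbb E\{\zeta X(x)\},\qquad\mathbb E\{\zeta^2\mu^\pm(x)\}=O(L).$$
The Cauchy–Schwarz inequality now gives
$$|\mathbb E\{\zeta N(x)\}|\lesssim T^{-c}.\tag{B.9}$$

Let $\Psi(y)=\min(y^{-1+\eta/2},y^{-2})$. We claim that, for almost all $x,x'\in Q$,
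$$|\mathbb E\{N(x)N(x')\}|\lesssim T^{-c}+L^{6-3d}\,\Psi\{T\Pi(x-x')\}.\tag{B.10}$$
Put $t=\log_+[1/\{T\Pi(x-x')\}]$. In the two cases below, covariances without an argument are evaluated at $x-x'$.

*Suppose $t\le\gamma L$.* By (B.7) and the choice of $\gamma$, every $b$ satisfies
$$|\Gamma^b|\le\eta(1+t)/32\le\delta L/2.$$
For any choice of signs, $\mu^\pm(x)\mu^\pm(x')$ is $e^{\pm\Gamma}$ times the density of a Gaussian shift. Under that shift, each of the variables being truncated has mean at most $\Gamma^b(0)+\delta L/2$. Truncation therefore changes the expectation of the product by $O(T^{-c}e^{|\Gamma|})$.

Without truncation, $\frac12(\mu^+-\mu^-)$ has covariance $\sinh\Gamma$. Together with (B.9), this gives
$$\mathbb E\{N(x)N(x')\}=\sinh\Gamma-\Gamma+O(T^{-c}e^{|\Gamma|}).$$
Now $|\sinh\Gamma-\Gamma|\le|\Gamma|^3e^{|\Gamma|}$ and $e^{|\Gamma|}\lesssim e^{t/32}$, so (B.7) yields (B.10).

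*Suppose $t>\gamma L$.* Write $|x_i-x_i'|=T^{-a_i}$, so that $t=(|a|-1)L$, and take the corresponding $b\in\mathcal B$. Bound the indicator at $x$ by $\exp\{\Gamma^b(0)+\delta L-X^b(x)\}$. By (B.8),
$$\mathbb E\{\bar\mu^+(x)\bar\mu^+(x')\}\le\exp\{\Gamma-\Gamma^b+\tfrac12\operatorname{Var}X^b(0)+\delta L\}\le\exp[L\{M(a)+2\delta+o(1)\}].$$
The same bound holds for two minus signs. For opposite signs the expectation is at most $e^{-\Gamma}\le e^{o(L)}$. The terms involving $X$ are $O(L)$, by (B.9). Using (B.6) and $\eta t/2>4\delta L$, we obtain
$$|\mathbb E\{N(x)N(x')\}|\lesssim e^{(1-\eta)t+3\delta L}\le T^{-\delta}e^{(1-\eta/2)t}.$$
This proves (B.10).

*Step 4: removing low frequencies.* Take $2^m\asymp T\sqrt L$ and define
$$\nu=\chi X+(\mathrm{Id}-J_m)(\chi N)=\tfrac12\chi(\bar\mu^+-\bar\mu^-)-J_m(\chi N).$$
A product of $d$ independent uniform variables has density $\log^{d-1}(1/v)/(d-1)!$. It follows that
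$$\int_{[-1,1]^d}\Psi\{T\Pi(x)\}\,\bigl[1+\log_+\{1/(T\Pi(x))\}\bigr]^{d-1}\mathrm dx\lesssim L^{d-1}/T.\tag{B.11}$$

Since $J_m^2\le J_m$, Lemma B.3(ii), (B.10) and (B.11) give
$$\mathbb E\|J_m(\chi N)\|_2^2\le\mathbb E\langle J_m(\chi N),\chi N\rangle\lesssim T^{-c}m^d+2^mL^{5-2d}/T\lesssim L^{11/2-2d}\to0.$$
Because $\mathbb E\bar\mu^\pm\le1$, this proves (a).

The contribution of the correction to $\mathcal I^*\nu(z)$ is $\langle\chi N,\rho_{[z,1]}\rangle$. By (B.10), (B.11), Young's convolution inequality and Lemma B.3(iii), its second moment is at most a constant times
$$T^{-c}\|\rho_{[z,1]}\|_1^2+T^{-1}L^{5-2d}\|\rho_{[z,1]}\|_2^2\lesssim T^{-2}L^{7/2-d}=o(LT^{-2}).$$
Thus (c) is preserved.

Finally, $(\mathrm{Id}-J_m)Z(x)$ is linear in $W$, and
$$\mathbb E\|(\mathrm{Id}-J_m)Z\|_2^2=\int_Q\|\rho_{[z,1]}\|_2^2f_0(z)\,\mathrm dz=o(\varepsilon_T^2).$$
By (B.9), $\mathbb E\langle Z,(\mathrm{Id}-J_m)(\chi N)\rangle=o(\varepsilon_T)$. Thus (b) is preserved. $\square$

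### B.2 Proofs of main results

*Proof* [Proposition A.1]. We treat $d\ge3$ first. Partition $Q$ into congruent small cubes $Q_\alpha$.

*Lower bound.* Let $f_\alpha=\min_{Q_\alpha}f_0$, and take product cut-offs $\chi_\alpha$ supported inside $Q_\alpha$. Choose $T$ with $\varepsilon_T=\varepsilon$. Apply Lemma B.6 to $\chi_\alpha$ with parameter $f_\alpha T$ and a small $\eta$, obtaining $\nu_\alpha$. Note that $\varepsilon_{f_\alpha T}\sim\varepsilon/\sqrt{f_\alpha}$.

Put $\nu=\sum_\alpha f_\alpha^2\nu_\alpha$ and $\Theta=\sum_\alpha f_\alpha^2\int\chi_\alpha$. The definition of $e(\varepsilon)$ gives
$$\langle Z,\nu\rangle\le\varepsilon\|\nu\|_1+e(\varepsilon)\|\mathcal I^*\nu\|_2.$$
The leading terms in Lemma B.6(c) have disjoint supports. Taking expectations and using the Cauchy–Schwarz inequality, we obtain
$$\{2(1-\eta)^2-1-o(1)\}\,\varepsilon\,\Theta\le\{\mathbb Ee(\varepsilon)^2\}^{1/2}(2A_dLT^{-2}\Theta)^{1/2}.$$
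Since $\varepsilon^2T^2/(2A_dL)=A_dBT$, letting $\eta\to0$ gives $\liminf\mathbb Ee(\varepsilon)^2/(A_dBT)\ge\Theta$. The cubes and cut-offs can be chosen to make $\Theta$ arbitrarily close to $\|f_0\|_2^2$. Now apply (B.2).

*Upper bound.* By monotonicity, replace $f_0$ on $Q_\alpha$ by its maximum $\bar f_\alpha$. By (A.1), a bound holding with probability tending to one suffices. Let $\mathsf L_i$ denote piecewise linear interpolation in $x_i$ at the knots of the partition. Then
$$Z=\prod_i(\mathrm{Id}-\mathsf L_i)Z+\sum_i\prod_{j<i}(\mathrm{Id}-\mathsf L_j)\,\mathsf L_iZ.\tag{B.12}$$

Each $\mathsf L_iZ$ is a finite sum of hat functions of $x_i$ multiplied by $(d-1)$-parameter sheets of bounded intensity. Apply (B.1) in dimension $d-1$ with $2^m\asymp\varepsilon^{-2}\log^d(\varepsilon^{-2})$. This approximates $\mathsf L_iZ$ uniformly to within $o_p(\varepsilon)$ by some $\mathcal Ig$ with
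$$\|g\|_2^2=O_p\{\varepsilon^{-2}\log^{2d-2}(\varepsilon^{-2})\}.$$
The operators $\mathsf L_j$ contract the uniform norm and act on $g$ by conditional expectation. The sum in (B.12) therefore has negligible cost.

On $Q_\alpha$, the first term in (B.12) is $(\bar f_\alpha|Q_\alpha|)^{1/2}$ times a rescaled Brownian pillow. Apply Lemma B.5 with tolerance $(1-\eta)\varepsilon/(\bar f_\alpha|Q_\alpha|)^{1/2}$. Rescaling multiplies the squared norm of the resulting $g$ by $\bar f_\alpha$. The approximants vanish on the cube boundaries, so they join to form a single primitive. The total squared norm is at most
$$\{1+o(1)\}(1-\eta)^{-2}\,\kappa\sum_\alpha\bar f_\alpha^2|Q_\alpha|\;\varepsilon^{-2}\log^{2d-1}(\varepsilon^{-2}).$$
Let $\eta\to0$ and $\kappa\downarrow\kappa_d$, and refine the partition.

*The case $d=2$.* The upper bound follows from (B.1), Markov's inequality and (A.1), with $2^m$ a large multiple of $\varepsilon^{-2}\log^2(1/\varepsilon)$.

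For the lower bound, monotonicity and scaling reduce the problem to the standard sheet. Talagrand (1994) gives
$$\Phi(\varepsilon):=-\log\Pr(\|Z\|_\infty\le\varepsilon)\asymp\varepsilon^{-2}\log^3(1/\varepsilon).$$
We use the packing argument of Kuelbs and Li (1993). By the Cameron–Martin formula, a uniform ball of radius $t$ centred at $\mathcal Ig$ has probability at least $\exp\{-\|g\|_2^2/2-\Phi(t)\}$. Put $r_0=2\mathbb Ee(\varepsilon)$. Packing and rescaling show that, for any $C_1>0$, the set $\{\mathcal Ig:\|g\|_2\le r_0\}$ is covered by at most $\exp\{C_1^2r_0^2/2+\Phi(C_1\varepsilon)\}$ balls of radius $2\varepsilon$.

With probability at least $1/2$, $Z$ lies within $3\varepsilon$ of one of their centres. Anderson's inequality gives
$$\Phi(3\varepsilon)\le\log2+C_1^2r_0^2/2+\Phi(C_1\varepsilon).$$
A large fixed $C_1$ yields $r_0^2\gtrsim\varepsilon^{-2}\log^3(1/\varepsilon)$. $\square$

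In the remaining proofs, $\varepsilon_n=\sqrt n\,s_n$, $L_n=\log(\varepsilon_n^{-2})$ and $\Lambda_n=\Lambda_n(s_n)$. Thus $n\Lambda_n=\varepsilon_n^{-2}L_n^{2d-1}$.

*Proof* [Proposition A.2]. Choose $b_n\to\infty$ with $b_n\le L_n$ and $b_n^2\Lambda_n\to0$. Take $2^m\asymp b_n\varepsilon_n^{-2}L_n^d$. Then $m\asymp L_n$ and $D_m\lesssim b_nn\Lambda_n$.

Let $1,\zeta_1,\dots,\zeta_{D_m-1}$ be an $\mathbb L_2(P)$-orthonormal basis of the range of $J_m$. Every $g$ in this range satisfies $\|g\|_\infty^2\le D_m\|g\|_2^2$, so $\sum_k\zeta_k^2\le D_m/\min f_0$. The vector $(\mathbb Z\zeta_k)_k$ is standard normal. By Lemma B.1, we can couple the sample and $W$ so that
$$\mathbb E\sum_k\{(\mathbb G_n-\mathbb Z)\zeta_k\}^2\lesssim D_m^2/n.$$
Also $\mathbb E\{(\mathbb G_n-\mathbb Z)1\}^2=1$.

Define $g_n$ by $\langle g_n,\cdot\rangle=(\mathbb G_n-\mathbb Z)(J_m\,\cdot)$, and put $\Xi_n(x)=(\mathbb G_n-\mathbb Z)\rho_{[0,x]}$. The decomposition then holds, and
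$$\mathbb E\|g_n\|_2^2\lesssim1+D_m^2/n\lesssim1+(b_n^2\Lambda_n)\,n\Lambda_n=o(n\Lambda_n).$$
By Lemma B.3(iv), $\mathbb E\|\Xi_n\|_\infty\lesssim\varepsilon_n\{b_n^{-1/2}+L_n/(ns_n)\}=o(\varepsilon_n)$. $\square$

*Proof* [Theorem 2.1]. Use the coupling of Proposition A.2 and fix $\eta\in(0,1)$. With probability tending to one, $\|\Xi_n\|_\infty\le\eta\varepsilon_n$. On that event,
$$e\{(1+\eta)\varepsilon_n\}-\|g_n\|_2\le\{n\mathcal E_n(s_n)\}^{1/2}\le e\{(1-\eta)\varepsilon_n\}+\|g_n\|_2.$$
Proposition A.1 and (A.1) give the assertions about $\mathcal E_n$.

For the upper bound on $\mathcal R_n$, let $g$ attain $e\{(1-\eta)\varepsilon_n\}$. Take $\widehat f$ to be the conditional expectation of $f_0+n^{-1/2}(g+g_n)$ given the sample. Jensen's inequality gives $s(\widehat f)\le s_n$ for large $n$, and
$$n\,r(\widehat f)\le\{1+o(1)\}\,\mathbb Ee\{(1-\eta)\varepsilon_n\}^2.$$

For the lower bound, put $a=(1-\eta)\kappa_d\|f_0\|_2^2$ if $d\ge3$, and let $a$ be a small positive constant if $d=2$. Since $\mathcal E_n$ is monotone, there is an event of probability $1-o(1)$ on which $\mathcal E_n(ts_n)\ge a\Lambda_nt^{-2}$ for all $t\in[1/2,3/2]$. On that event,
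$$\mathcal E_n(ts_n)\ge a\Lambda_n(3-2t)\qquad\text{for all }t\ge0.$$
Given an estimator with $s(\widehat f)\le s_n$, substitute $t=\|\mathcal I\widehat f-F_n\|_\infty/s_n$, whose mean is at most one. This gives $r(\widehat f)\ge a\Lambda_n\{1-o(1)\}$, uniformly in the estimator. Let $\eta\to0$. $\square$

*Proof* [Theorem 2.3]. (i) The band is non-empty with probability tending to one. Projection onto it is non-expansive, so
$$\mathcal E_n(s_n)^{1/2}\le\|\widehat f^B-f_0\|_2\le\mathcal E_n(s_n)^{1/2}+\|\widetilde f-f_0\|_2.\tag{B.13}$$
Apply Theorem 2.1.

(ii) The lower bound follows from the definition of $\mathfrak r_n$ and from Theorem 2.1 at any one member of $\mathcal F$.

For the upper bound, take $2^m\asymp C_1\varepsilon_n^{-2}L_n^d$ and put
$$g^*(x)=f_0(x)+(P_n-P)J_m(x-\cdot).$$
For a large fixed $C_1$ and all large $n$, Lemma B.3(iv) gives $s(g^*)\le s_n/3$. Also $r(g^*)\le D_m/n\lesssim\Lambda_n$. Both bounds are uniform over $\mathcal F$.

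Choose $\widetilde f$ with $\sup_{\mathcal F}r(\widetilde f)\le\mathfrak r_n+\Lambda_n$, and put $\lambda=4(\mathfrak r_n+\Lambda_n+D_m/n)/s_n$. Comparing $\widehat f_\lambda$ with $g^*$ in (2.1) gives
$$\mathbb E\|\widehat f_\lambda-\widetilde f\|_2^2+\lambda s(\widehat f_\lambda)\le2r(g^*)+2r(\widetilde f)+\lambda s(g^*)\le\lambda s_n.$$
Hence $s(\widehat f_\lambda)\le s_n$ and $r(\widehat f_\lambda)\le2\lambda s_n+2r(\widetilde f)\lesssim\mathfrak r_n+\Lambda_n$.

Suppose finally that $ns_n/(\log n)^d\to\infty$, so that $D_m/n=o(1/\log n)$. The function $g^*-f_0$ has integral zero and is a trigonometric polynomial of degree at most $n$. Its uniform norm is at most twice its maximum modulus on a grid of $O(n^d)$ points. At each point it is a centred average of variables with bound and variance $O(D_m)$. By Bernstein's tail inequality, $g^*$ is a probability density outside an event of probability $O(n^de^{-cn/D_m})=o(1/n)$.

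Replace $g^*$ by $f_0$ on that event, which leaves $s(g^*)\le s_n/2$. The same comparison now applies with (2.1) minimised over probability densities. $\square$

*Proof* [Corollary 2.2]. (i) For sufficiency, use the tolerance $\min(s_n,n^{-2/3})$, which satisfies Condition 2. Apply (B.13) with $\widetilde f$ an $\mathbb L_2$-consistent histogram.

For necessity, suppose that such an estimator exists and that $ns_n=O\{(\log n)^{d-1/2}\}$ along a subsequence. Choose $\delta_n\to0$ with $\delta_n\ge1/\log n$ and $\|\widehat f-f_0\|_2=o_p(\delta_n)$. The tolerance $s_n'=(\log n)^{d-1/2}/(n\delta_n)$ satisfies Condition 2, and $\Lambda_n(s_n')\sim\delta_n^2$. Along the subsequence, $\widehat f$ lies in the band of radius $s_n'$ with probability tending to one. Thus $\mathcal E_n(s_n')=o_p(\delta_n^2)$ there, contradicting Theorem 2.1.

(ii) Put $s_n=tn^{-2/3}(\frac13\log n)^{(2d-1)/3}$ for fixed $t>0$. Then $\Lambda_n(s_n)/s_n\to t^{-3}$. The result follows from Theorem 2.1 and the monotonicity of $\mathcal R_n$. $\square$
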